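\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\proj}{\operatorname{proj}}
\newenvironment{pf}{\par\noindent\textit{Proof}. }{\hfill$\Box$\par\medskip}

\begin{document}
\title{\bf How Many Unstable Modes Can a Higher-order Markov Chain Have?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extrapolation methods for higher-order Markov chains assume that only a few
eigenvectors matter in the error of the power method. We determine how far this is
true of the eigenvectors that make the method diverge. Linearize the power method at
a positive stationary vector of a transition probability tensor of order $m\ge3$ and
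dimension $n$. The largest possible number of eigenvalues of modulus at least $\rho$
is $n-1$ for $\rho\le1$, is $\Theta(\log n)$ for $1<\rho<\sqrt{m-1}$, and is $0$ for
$\rho\ge\sqrt{m-1}$. The upper bound holds with the entropy of the stationary vector
in place of $\log n$, and it needs no contraction, uniqueness or reversibility.
Consequently, for multilinear PageRank with any damping parameter, extrapolation of
depth $O(\log n)$ converges locally to every nondegenerate solution that is bounded
by a constant multiple of the teleportation vector. For fixed extrapolation
coefficients this order of depth cannot be lowered in general.
\end{abstract}

\section{Introduction}

A higher-order Markov chain on the states $\langle n\rangle=\{1,\ldots,n\}$ draws its
next state from a law that depends on its last $m-1$ states. These laws are stored
in a tensor.

\begin{definition}
A tensor $\cP=(p_{i_1i_2\cdots i_m})$ of order $m$ and dimension $n$ is a transition
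probability tensor if it is non-negative and $\sum_{i_1}p_{i_1i_2\cdots i_m}=1$ for
all $i_2,\ldots,i_m$.
\end{definition}

In the model of Li and Ng \cite{LiNg}, a stationary vector is a solution of
\begin{equation}\label{model}
x=\cP x^{m-1},\qquad x\ge0,\qquad \|x\|_1=1,
\end{equation}
where $(\cP x^{m-1})_i=\sum p_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$. A solution
$\bar x$ always exists, and it is positive when $\cP$ is irreducible \cite{LiNg}.
The multilinear PageRank problem of Gleich, Lim and Yu \cite{GLY} is the case
\begin{equation}\label{pr}
x=\theta\hat\cP x^{m-1}+(1-\theta)v,
\end{equation}
that is, $p_{i_1\cdots i_m}=\theta\hat p_{i_1\cdots i_m}+(1-\theta)v_{i_1}$. Here
$\hat\cP$ is a transition probability tensor, $v$ is a probability vector and
$0<\theta<1$.

For $m\ge3$ the power method can be repelled by $\bar x$. Yu, Zhou and Lv
\cite{YZL} combined it with quadratic extrapolation. They derived their method from
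the simplifying assumption that the matrix $\cP\bar x^{m-2}$ has only three
eigenvectors. It solved all 29 benchmark problems of \cite{GLY} at $\theta=0.99$,
where the power method solved four. These problems have at most six states, which
raises a question. \emph{How many unstable modes can a chain with many states have?}
An extrapolation formula needs one coefficient for each mode that it removes, and
the only obvious bound is $n-1$.

\begin{definition}
Let $\bar x$ solve (\ref{model}). Let $J$ be the derivative of $x\mapsto\cP x^{m-1}$
at $\bar x$, restricted to the invariant subspace $\{h:\sum_ih_i=0\}$. We write
$\nu(\rho)$ for the number of eigenvalues of $J$ of modulus at least $\rho$, counted
with algebraic multiplicity.
\end{definition}

Our contributions are the following.
\begin{itemize}
\item We prove that, for fixed $m\ge3$ and $\rho$, the maximum over all tensors of
dimension $n$ and all their positive stationary vectors is
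\begin{equation}\label{tri}
\max\nu(\rho)=
\begin{cases}
n-1,&\rho\le1,\\
\Theta(\log n),&1<\rho<\sqrt{m-1},\\
0,&\rho\ge\sqrt{m-1}
\end{cases}
\end{equation}
(Theorems \ref{count} and \ref{sharp}, Example 1).
\item We show that for $\rho>1$ the entropy of $\bar x$ can replace $\log n$ in the
upper bound. As $\rho\downarrow1$, the growth of our constant is optimal up to a
logarithmic factor in the exponent (Theorem \ref{count}, Example 4).
\item We deduce local convergence of extrapolation of logarithmic depth for
(\ref{pr}), for every $\theta<1$, at nondegenerate solutions with $\bar x_i/v_i$
bounded (Theorem \ref{conv}). For $\theta>1/\sqrt{m-1}$ and fixed coefficients we
prove a matching lower bound on the depth (Theorem \ref{depth}).
\end{itemize}

Section 2 reviews the existing methods and related work. Section 3 describes the
linearized iteration and an extrapolation method of arbitrary depth. The theorems
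are proved in Section 4. Section 5 gives examples, and Section 6 concludes.

Throughout, $d=m-1\ge2$, $F(x)=\cP x^d$ and $\proj(x)=x_+/\|x_+\|_1$. The entropy
of $\bar x$ is $H(\bar x)=-\sum\bar x_i\log\bar x_i\le\log n$. Relative entropy and
mutual information are $D(\cdot\|\cdot)$ and $I(\cdot\,;\cdot)$. The Euclidean norm
is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and $\|V\|=(\E|V|^2)^{1/2}$ for a
random vector $V$. A matrix is a contraction if its spectral norm is at most $1$.
The letter $C$ denotes absolute constants, which may change from line to line.

\section{The existing methods}

The higher-order power method is $x_k=F(x_{k-1})$. The accelerated methods of
\cite{YZL} repeat a cycle of the form
\begin{equation}\label{cycle}
x\ \longmapsto\ \proj\Big(\sum_{j=0}^sc_jF^{p+j}(x)\Big),\qquad\sum_{j=0}^sc_j=1.
\end{equation}
We call $s$ the depth and $p$ the delay. The momentum methods HOPMM-I and HOPMM-II
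have fixed coefficients, delay $1$, and depths $2$ and $1$. The quadratic
extrapolation method QEHOPM, modelled on that of Kamvar \emph{et al.}
\cite{Kamvar}, has depth $2$ and finds its coefficients by least squares. Cipolla,
Redivo-Zaglia and Tudisco \cite{CRT} use Shanks transformations of general depth.

The convergence theorems for power-type iterations in \cite{LiNg,GLY,FT,YZL} assume
conditions that make $F$ contractive, such as $\theta<1/d$. There are then no
unstable modes. Wu and Chu \cite{WuChu} studied the linearized iteration and showed
that convergence can fail for irreducible aperiodic tensors. The general theory of
extrapolation asks for a depth equal to the degree of a minimal polynomial, which
can be of order $n$ (see \cite{CRT}). Stabilization methods such as that of Shroff
and Keller \cite{SK} take a small number of unstable modes as a hypothesis. We know
of no earlier bound on this number that is sublinear in $n$ for general transition
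probability tensors.

Our proof borrows several ideas. The bound $\sqrt d$ on the spectral radius is an
instance of the projection argument of Efron and Stein \cite{ES}. Lemma \ref{proj}
adapts Pisier's way of estimating a first-order projection by a signed average of
noise operators \cite{PisierBook}. The basis in Theorem \ref{count} is chosen by
Lewis's determinant argument \cite{Lewis}. Lemma \ref{sum} plays the part that
Maurey's empirical method \cite{PisierMaurey} plays in bounding the dimension of
subspaces of $\ell_\infty^n$.

The nearest question in that subject is Pisier's dichotomy problem, which asks
whether a subspace of $\ell_\infty^n$ with bounded cotype constant has dimension
$O(\log n)$. See \cite{STJ} and the recent preprint \cite{Dich}. Cotype is a
hypothesis on all finite families of vectors. Here we have only an identity averaged
over $\bar x$, it involves a non-normal matrix, and we seek a bound by the entropy.
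We use no result on the dichotomy, and we claim no priority over that literature for
the auxiliary estimates of Section 4.1.

\section{Unstable modes and extrapolation}

\subsection{The linearized power method}

Let $\bar x>0$ solve (\ref{model}). Let $X_1,\ldots,X_d$ be independent with law
$\bar x$, and draw $Y$ from $p_{\cdot\,X_1\cdots X_d}$. Then $Y$ also has law
$\bar x$. Call a function $f$ on $\langle n\rangle$ centered if
$\sum_a\bar x_af(a)=0$. The operator
$$
(Tf)(a)=\sum_{i=1}^d\E[f(Y)\mid X_i=a]=(F'(\bar x)^{\top}f)(a)
$$
preserves the centered functions. On this space it is the adjoint of $J$, so it has
the same eigenvalues.

Let $k\ge1$ and $N=d^k$. Repeated substitution gives $F^k(x)=\cP^{(k)}x^N$ for a
transition probability tensor $\cP^{(k)}$ of order $N+1$. Averaging it over
permutations of its last $N$ indices does not change $F^k$. Take independent
$X_1,\ldots,X_N$ with law $\bar x$ and draw $Y$ from this symmetrized tensor. Then
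$Y$ has law $\bar x$, and the chain rule gives, for centered $f$,
\begin{equation}\label{tree}
\E[f(Y)\mid X_i]=\frac1N(T^kf)(X_i),\qquad i=1,\ldots,N.
\end{equation}

\noindent\textbf{Remark 1}. If $\cP$ is symmetric in its last $d$ indices, then
$F'(\bar x)=d\,\cP\bar x^{m-2}$. So $\nu(\rho)$ counts the subdominant eigenvalues
of modulus at least $\rho/d$ of the matrix used in \cite{YZL}.

\subsection{Extrapolation of arbitrary depth}

We analyze restarted reduced rank extrapolation with a mild bound on the
coefficients. Bounded coefficients are used for the same purpose by Toth and Kelley
\cite{TK}.

\medskip
\noindent\rule{\textwidth}{1pt}
\underline{\textbf{Algorithm 1: power method with extrapolation of depth $s$}}\\
Input: $\cP$, a depth $s$, a delay $p$ and a probability vector $x_0$.\\
1. Compute $x_j=F(x_{j-1})$ for $j=1,\ldots,p+s+1$.\\
2. Set $\delta=|x_1-x_0|$, and stop if $\delta=0$.\\
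3. Choose $c\in\R^{s+1}$ to minimize $|\sum_{j=0}^sc_j(x_{p+j+1}-x_{p+j})|$\\
\hspace*{1.5em}subject to $\sum_jc_j=1$ and $\|c\|_1\le1+\delta^{-1/4}$.\\
4. Replace $x_0$ by $\proj(\sum_jc_jx_{p+j})$ and return to step 1.\\
\noindent\rule{\textwidth}{1pt}

\section{Spectral and convergence analysis}

We start from two published results and a consequence of Markov's inequality for
polynomials.

\begin{lemma}[Talagrand \cite{Tal}]\label{tal}
Let $\mu$ be a probability measure on $\R^r$. There is a coupling of $G\sim N(0,I)$
and $G'\sim\mu$ with $\E|G-G'|^2\le2D(\mu\|N(0,I))$.
\end{lemma}

The maximal correlation of two random variables is the supremum of the correlations
between a function of the first and a function of the second.

\begin{lemma}[Witsenhausen \cite{Wit}]\label{wit}
If $(\xi_1,\xi_1'),\ldots,(\xi_k,\xi_k')$ are independent pairs, the maximal
correlation of $(\xi_1,\ldots,\xi_k)$ and $(\xi_1',\ldots,\xi_k')$ is the largest of
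the maximal correlations of the pairs.
\end{lemma}

\begin{lemma}\label{markov}
Let $\ell\ge1$ be an integer and $a_\ell=16\ell^2$. There is a finitely valued
random pair $(\eta,\varepsilon)\in[0,1/8]\times\{-1,1\}$ such that the numbers
$b_j=a_\ell\E[\varepsilon\eta^j]$ satisfy $b_0=0$, $b_1=1$, and $|b_j|\le2^{-\ell}$
for $j\ge2$.
\end{lemma}
\begin{pf}
Markov's inequality gives $|q'(0)|\le a_\ell\max_{[0,1/8]}|q|$ for polynomials $q$
of degree at most $\ell$. By separation, $q\mapsto q'(0)/a_\ell$ is a convex
combination of functionals $q\mapsto\pm q(\eta)$ with $\eta\in[0,1/8]$. This defines
a pair with $b_1=1$ and $b_j=0$ for the other $j\le\ell$. For $j>\ell$ we have
$|b_j|\le16\ell^28^{-\ell-1}\le2^{-\ell}$.
\end{pf}

\subsection{A seminorm for random vectors}

We construct a seminorm $W$ with two properties. Taking the linear part of a
function of independent variables does not increase $W$ by much (Lemma \ref{proj}).
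On the other hand, $W$ is nearly additive on independent copies of a suitably
normalized vector whose entropy is small compared with its dimension (this will come
from Lemma \ref{sum}). By (\ref{tree}), many expanding eigenfunctions would put the
two properties in conflict.

Fix $r\ge1$ and $0<\gamma\le1/2$. For a finitely valued random variable $\xi$, let
$\cU(\xi)$ be the set of all $u=\E[G\mid\xi]$, taken over all couplings of $\xi$
with a standard Gaussian vector $G\in\R^r$. This set is convex and compact, because
the couplings form a convex weakly compact set on which $G$ is uniformly integrable.
It is invariant under orthogonal matrices. Hence it is mapped into itself by their
convex combinations, which are the contractions. For an $\R^r$-valued function $V$
of $\xi$, put
$$
w(V)=\max_{u\in\cU(\xi)}\E\langle V,u\rangle,\qquad
K(t,V)=\max_{u\in\cU(\xi),\ \|u\|\le t}\E\langle V,u\rangle,
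$$
$$
W(V)=\sum_{j\in\mathbb{Z}}2^{-\gamma j}K(2^j,V).
$$
The series converges since $K(t,V)\le\min\{t\|V\|,w(V)\}$. All three quantities are
seminorms in $V$. Since $K$ is non-decreasing in $t$, rounding $c>0$ up to a power
of two gives
\begin{equation}\label{scale}
\sum_j2^{-\gamma j}K(c2^j,V)\le(2c)^\gamma W(V).
\end{equation}

\begin{lemma}\label{basic}
(i) The seminorms $w$, $K(t,\cdot)$ and $W$ depend only on the law of $V$. They do
not increase if $V$ is multiplied by a contraction, or is replaced by
$\E[V\mid\xi']$ for a finitely valued $\xi'$.

(ii) For $t>0$, $K(t,V)=\min\{w(V_1)+t\|V_2\|:V=V_1+V_2\}$, where $V_1,V_2$ are
functions of $\xi$.

(iii) Every $u\in\cU(\xi)$ satisfies $\|u\|^2\le2H(\xi)$. So $K(t,V)=w(V)$ for
$t^2\ge2H(\xi)$. Moreover $W(V)>0$ unless $V$ is constant.
\end{lemma}
\begin{pf}
(i) For a contraction $\Gamma$, use $\E\langle\Gamma V,u\rangle=\E\langle
V,\Gamma^\top u\rangle$. Given $u'=\E[G\mid\xi']$, make $G$ and $\xi$ conditionally
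independent given $\xi'$. Then $u=\E[G\mid\xi]=\E[u'\mid\xi]$ satisfies
$\|u\|\le\|u'\|$ and $\E\langle V,u\rangle=\E\langle\E[V\mid\xi'],u'\rangle$.
Applying this in both directions with $\xi'=V$ shows that only the law matters.

(ii) Apply the minimax theorem to $\E\langle V-V_2,u\rangle+t\|V_2\|$, with $u$ in
the compact convex set $\cU(\xi)$. The infimum over $V_2$ is $\E\langle V,u\rangle$
if $\|u\|\le t$, and $-\infty$ otherwise. The minimum in (ii) is attained by
coercivity.

(iii) By Lemma \ref{tal}, the mean of a measure $\mu$ has squared length at most
$2D(\mu\|N(0,I))$. Hence $\|u\|^2\le2I(\xi;G)\le2H(\xi)$. If a coordinate of $V$ is
not constant, coupling it monotonically with the same coordinate of $G$, and taking
the other coordinates of $G$ independent, shows that $w(V)>0$.
\end{pf}

In the next two lemmas, $X,X_1,\ldots,X_N$ are independent with law $\bar x$.

\begin{lemma}\label{proj}
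For an $\R^r$-valued function $\Psi$ of $X_1,\ldots,X_N$, let
$\Pi\Psi=\sum_i(\E[\Psi\mid X_i]-\E\Psi)$. Then $W(\Pi\Psi)\le C\gamma^{-3}W(\Psi)$.
\end{lemma}
\begin{pf}
Let $P_\eta$ be the noise operator that keeps each variable with probability $\eta$,
resamples it otherwise, and takes the expectation. It multiplies the component of
degree $j$ in the orthogonal Hoeffding decomposition by $\eta^j$. By Lemma
\ref{basic}(i) it does not increase $w$. With the pair of Lemma \ref{markov}, put
$R_\ell=a_\ell\E[\varepsilon P_\eta]$, and put $R_0=0$, $a_0=0$. Since $\Pi$ is the
projection onto degree one,
$$
w(R_\ell V)\le a_\ell w(V),\qquad\|(R_\ell-\Pi)V\|\le2^{-\ell}\|V\|.
$$
Thus $\Pi=\sum_{\ell\ge1}\Delta_\ell$ with $\Delta_\ell=R_\ell-R_{\ell-1}$, and
$$
w(\Delta_\ell V)\le2a_\ell w(V),\qquad\|\Delta_\ell V\|\le2a_\ell2^{-\ell}\|V\|.
$$
Lemma \ref{basic}(ii) gives $K(t,\Delta_\ell\Psi)\le2a_\ell K(2^{-\ell}t,\Psi)$.
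Therefore $W(\Delta_\ell\Psi)\le32\ell^22^{-\gamma\ell}W(\Psi)$, and we sum over
$\ell$.
\end{pf}

\begin{lemma}\label{sum}
Let $\psi=\psi(X)\in\R^r$ have mean zero, and let $S=\sum_{i=1}^N\psi(X_i)$. Let
$u\in\cU(X)$, $t=\|u\|$ and $M=\E[\psi u^\top]$. For every integer $\ell\ge1$,
$$
\tr M\le Nt\|M\|_F+3a_\ell\Big(\frac{K(Nt,S)}N+K(2^{-\ell}Nt,\psi)\Big).
$$
\end{lemma}
\begin{pf}
We may assume $t>0$. We build one Gaussian vector that is correlated with all of the
independent $X_i$.

\emph{Step 1: a coupling with little information.} Write $u=\E[G^{(0)}\mid X]$, and
let $G^{(1)}$ be an independent standard Gaussian vector. Put $O=u+G^{(1)}$ and
$\tilde G=(G^{(0)}+G^{(1)})/\sqrt2$. Then $\E[\tilde G\mid X,G^{(1)}]=O/\sqrt2$, so
$\E[\tilde G\mid O]=O/\sqrt2$. Given $O$, draw $G$ from the conditional law of
$\tilde G$, independently of $X$. Then $G$ is standard Gaussian and
$$
\E[G\mid X]=u/\sqrt2,\qquad
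I(X;G)\le I(X;O)\le\E\,D(N(u,I)\|N(0,I))=t^2/2.
$$
Take $(\eta,\varepsilon)$ from Lemma \ref{markov} and a standard Gaussian vector
$G^{(2)}$, independent of each other and of $(X,G)$. Put
$G^\eta=\eta G+\sqrt{1-\eta^2}\,G^{(2)}$. Let $\mu_{a,\eta}$ be the law of $G^\eta$
given $X=a$ and $\eta$. For each value of $\eta$, data processing gives
$\sum_a\bar x_aD(\mu_{a,\eta}\|N(0,I))\le t^2/2$.

\emph{Step 2: a slowly moving Gaussian chain.} Let $(X_i,\eta_i,\varepsilon_i)$ be
independent copies of $(X,\eta,\varepsilon)$, and let $G_0$ be an independent
standard Gaussian vector. Obtain $G_i$ from $G_{i-1}$, using fresh randomness,
through the coupling of $N(0,I)$ with $\mu_{X_i,\eta_i}$ given by Lemma \ref{tal}.

Condition on $\mathcal S=(\eta_i,\varepsilon_i)_{i\le N}$. By induction, $G_{i-1}$
is standard Gaussian and independent of $X_i$. Hence $(X_i,G_i)$ has the law of
$(X,G^{\eta_i})$, and $\|G_i-G_{i-1}\|\le t$. In particular
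\begin{equation}\label{slow}
\|G_N-G_i\|\le Nt,\qquad0\le i\le N.
\end{equation}
As $G_0$ is independent of the $X_i$, we get $\|\E[G_N\mid X_1,\ldots,X_N]\|\le Nt$.
Also, $\sum_i\varepsilon_i\psi(X_i)$ is a difference of two conditional expectations
of $S$. Using Lemma \ref{basic}(i) and then averaging over $\mathcal S$, we obtain
\begin{equation}\label{upper}
\sum_{i=1}^N\E\big[\varepsilon_i\langle\psi(X_i),G_N\rangle\big]\le2K(Nt,S).
\end{equation}

\emph{Step 3: each term of (\ref{upper}) is large.} Let $\tau=2^{-\ell}Nt$. Write
$\psi=\psi_1+\psi_2$ with $w(\psi_1)+\tau\|\psi_2\|=K(\tau,\psi)$, and let
$M_1=\E[\psi_1u^\top]$. Since $G_N$ is standard Gaussian given $\mathcal S$,
\begin{equation}\label{part1}
\E\big[\varepsilon_i\langle\psi_1(X_i),G_N\rangle\big]\ge-w(\psi_1).
\end{equation}
Given $G_i$, the vector $G_N$ is independent of $(X_i,\eta_i,\varepsilon_i)$. Hence
$$
a_\ell\E\big[\varepsilon_i\langle\psi_2(X_i),G_N\rangle\big]
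=\E\langle f(G_i),G_N\rangle,\qquad
f(g)=a_\ell\E[\varepsilon\psi_2(X)\mid G^\eta=g].
$$
Put $h(g)=\E[\psi_2(X)\mid G=g]$. Its Hermite component of degree one is
$(M-M_1)g/\sqrt2$. Since $G^\eta$ is independent of $(\eta,\varepsilon)$, Mehler's
formula shows that $f$ arises from $h$ by multiplying the component of degree $j$ by
$b_j$. Thus
$$
f(g)=\frac{(M-M_1)g}{\sqrt2}+e(g),\qquad
\|e(G)\|\le2^{-\ell}\|\psi_2\|,\qquad\E\langle e(G),G\rangle=0.
$$
By (\ref{slow}) and the Cauchy--Schwarz inequality,
$$
\E\langle e(G_i),G_N\rangle\ge-\tau\|\psi_2\|,\qquad
\E\langle MG_i,G_N\rangle\ge\tr M-Nt\|M\|_F.
$$
The matrix $\Sigma=\E[G_iG_N^\top]$ is a contraction, so
$\E\langle M_1G_i,G_N\rangle=\E\langle\psi_1,\Sigma^\top u\rangle\le w(\psi_1)$.
Together with (\ref{part1}), these estimates give
$$
a_\ell\E\big[\varepsilon_i\langle\psi(X_i),G_N\rangle\big]
\ge\frac{\tr M-Nt\|M\|_F}{\sqrt2}-(a_\ell+1)K(\tau,\psi).
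$$
Sum over $i$ and compare with (\ref{upper}).
\end{pf}

\subsection{The number of unstable modes}

\begin{theorem}\label{count}
Let $\cP$ be a transition probability tensor of order $m=d+1\ge3$, and let $\bar x$
be a positive solution of (\ref{model}). Then $\nu(\sqrt d)=0$, and for
$0<\alpha\le1/2$,
$$
\nu(d^\alpha)\le d^4\,(2/\alpha)^{C/\alpha}\,H(\bar x),
$$
where $C$ is an absolute constant.
\end{theorem}
\begin{pf}
Let $Tf=\lambda f$, where $f\ne0$ is complex and centered. By (\ref{tree}) with
$k=1$, the orthogonal projection of $f(Y)$ onto the sums of centered functions of
single inputs is $\frac\lambda d\sum_if(X_i)$. Comparing norms gives
$|\lambda|^2\le d$. Equality would force $f(Y)=\frac\lambda d\sum_if(X_i)$ almost
surely. This fails on the event that all $X_i$ equal a given maximizer of $|f|$,
which has positive probability. So $\nu(\sqrt d)=0$.

Now let $r=\nu(d^\alpha)\ge1$ and $H=H(\bar x)$. Choose a basis of the real
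invariant subspace of $T$ that belongs to these $r$ eigenvalues, and collect it into
a map $\phi:\langle n\rangle\to\R^r$. Then $T\phi=A\phi$ for a real matrix $A$ with
$|\det A|\ge d^{\alpha r}$. We also write $\phi$ for the random vector $\phi(X)$.
Fix $k\ge1$ and put
$$
N=d^k,\qquad\gamma=1/\log_2(2N),\qquad\ell=\lceil\gamma^{-2}\rceil.
$$
Thus $(2N)^\gamma=2$ and $2^{-\gamma\ell}\le1/(2N)$.

\emph{Step 1: choice of the basis.} Let $\mathcal Z$ be the set of matrices
$$
\sum_{j\in\mathbb Z}2^{-\gamma j}\E[\phi u_j^\top],\qquad
u_j\in\cU(X),\quad\|u_j\|\le2^j.
$$
It is compact and convex, and $\max_{Z\in\mathcal Z}\tr(UZ)=W(U\phi)$ for every
$r\times r$ matrix $U$. This is positive for $U\ne0$, so $\mathcal Z$ has interior
points. Choose $Z_*\in\mathcal Z$ with $|\det Z_*|$ maximal and replace $\phi$ by
$Z_*^{-1}\phi$. This does not change $\det A$. Now $I\in\mathcal Z$ maximizes
$|\det|$. Differentiating along the segment from $I$ to $Z$ shows that $\tr Z\le r$
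for all $Z\in\mathcal Z$. Hence
\begin{equation}\label{lewis}
W(\phi)=r,\qquad W(U\phi)\ge\tr U\quad\text{for all }U.
\end{equation}
Write $I=\sum_jZ_j$ with $Z_j=2^{-\gamma j}\E[\phi u_j^\top]$. Since $W(\phi)=\tr I$,
each $u_j$ attains $K(2^j,\phi)$. Rotating $u_j$ gives $\tr Z_j\ge\tr(Z_jO)$ for all
orthogonal $O$, so $Z_j$ is symmetric positive semidefinite. Therefore
$0\preceq Z_j\preceq I$ and $\|Z_j\|_F^2\le\tr Z_j\le r$.

Let $j_0$ be the least integer with $2^{j_0}\ge\sqrt{2H}$. For $j\ge j_0$, Lemma
\ref{basic}(iii) gives $\|u_j\|\le\sqrt{2H}$ and
$\tr Z_j=2^{-\gamma(j-j_0)}\tr Z_{j_0}$. For $j<j_0$ we use $\|u_j\|\le2^j$. Summing
two geometric series yields
\begin{equation}\label{spread}
\sum_j\|u_j\|\,\|Z_j\|_F\le C\gamma^{-1}\sqrt{Hr}.
\end{equation}

\emph{Step 2: truncation of $A^k$.} Let $\sigma_1,\ldots,\sigma_r$ be the
eigenvalues of $|A^k|=((A^k)^\top A^k)^{1/2}$. By (\ref{lewis}), (\ref{tree}) and
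Lemma \ref{basic}(i),
$$
\sum_i\sigma_i\le W(|A^k|\phi)=W(A^k\phi)\le NW(\phi)=Nr.
$$
Obtain $Q$ from $|A^k|$ by replacing each $\sigma_i$ by $\min\{\sigma_i,N\}$. Then
$Q=\Gamma A^k$ for a contraction $\Gamma$. Since $\max\{\log y,0\}\le y/e$ for
$y>0$, we have $\det Q\ge e^{-r/e}|\det A|^k$. The inequality of arithmetic and
geometric means gives
\begin{equation}\label{trq}
\tr Q\ge rN^\alpha/2.
\end{equation}

\emph{Step 3: comparison.} Put $\psi=Q\phi$, $S=\sum_i\psi(X_i)$ and
$\Psi=\E[\phi(Y)\mid X_1,\ldots,X_N]$. By (\ref{tree}), $S=N\Gamma\,\Pi\Psi$. Also
$W(\Psi)\le W(\phi)$, because $Y$ has law $\bar x$. Lemmas \ref{basic}(i) and
\ref{proj} give
\begin{equation}\label{ws}
W(S)\le C\gamma^{-3}Nr,\qquad W(\psi)\le Nr.
\end{equation}
Apply Lemma \ref{sum} to $\psi$ and $u_j$, multiply by $2^{-\gamma j}$, and sum over
$j$. Using $\|QZ_j\|_F\le N\|Z_j\|_F$ and (\ref{scale}), we find
$$
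\tr Q\le N^2\sum_j\|u_j\|\,\|Z_j\|_F
+3a_\ell(2N)^\gamma\Big(\frac{W(S)}N+2^{-\gamma\ell}W(\psi)\Big).
$$
Insert (\ref{spread}), (\ref{trq}), (\ref{ws}) and $a_\ell\le C\gamma^{-4}$, and
divide by $r$. For every $N=d^k$ we obtain
\begin{equation}\label{key}
N^\alpha\le CN^2\log(2N)\sqrt{H/r}+C\log^7(2N).
\end{equation}

Suppose that $r\ge N^4H$. Then (\ref{key}) gives
$$
N^\alpha\le C\log^7(2N)\le C(14/\alpha)^7(2N)^{\alpha/2},
$$
and so $N\le N_0:=(2/\alpha)^{C/\alpha}$. Take for $N$ the least power of $d$ that
exceeds $N_0$. It follows that $r<N^4H\le d^4N_0^4H$.
\end{pf}

The logarithm is attained, even by positive tensors with a unique stationary vector.

\begin{theorem}\label{sharp}
Let $\theta<1$ and $1<\rho<\theta\sqrt d$. There are $c>0$ and $\varrho\ge\rho$,
depending only on $d,\theta,\rho$, with the following property. For all large $n$
there is a problem (\ref{pr}) of dimension $n$ whose only solution in the simplex is
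$\bar x=v>0$. The eigenvalues of $J$ outside the disk $|z|\le\theta$ are exactly the
roots of $z^\Lambda=-\varrho^\Lambda$, for an integer $\Lambda\ge c\log n$.
\end{theorem}
\begin{pf}
\emph{Construction.} Let $b$ be the mean absolute value of a sum of $d^L$
independent uniform signs. H\"older's inequality and the fourth moment give
$b\ge\sqrt{d^L/3}$. Fix $L\ge2$ with $\varrho:=\theta b^{1/L}\ge\rho$, and let
$\Lambda=kL$.

A state is a cyclic register $(z_0,\ldots,z_{\Lambda-1})$. Cell $l$ takes the values
of a sum of $d^{\,l\bmod L}$ independent uniform signs, and $\pi_l$ denotes the law
of that sum. Given $d$ input states, $\hat\cP$ fills cell $l+1$ of the output as
follows. It adds the cells $l$ of the inputs. If $L$ divides $l+1$, it replaces the
sum by its sign, and breaks a tie by an independent fair coin. If $l+1=\Lambda$, it
also reverses this sign and writes the result in cell $0$. The product
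$v=\bigotimes_l\pi_l$ is stationary for $\hat\cP$, so it solves (\ref{pr}).

\emph{Spectrum.} The operator $T$ sends a centered function of cell $l+1$ to a
centered function of cell $l$. After $L$ steps of $\hat\cP$, cell $(j+1)L$ holds the
majority of $d^L$ signs from the cells $jL$, reversed when $j=k-1$. Hence
$T^Lz_{(j+1)L}=\pm\theta^Lb\,z_{jL}$, and $T^\Lambda z_0=-\varrho^\Lambda z_0$. The
functions $T^iz_0$, $0\le i<\Lambda$, are nonzero, centered, and depend on different
cells. So they span an invariant subspace with characteristic polynomial
$z^\Lambda+\varrho^\Lambda$. Every centered function of cell $l$ is sent into
$\R z_0$ by $T^l$. Thus the other eigenvalues on sums of one-cell functions are
zero.

Given one input, the output cells of $\hat\cP$ are independent. So $T/(\theta d)$ is
a tensor product of one-cell operators. Each has $L^2$ norm at most $d^{-1/2}$ on
centered functions, by the projection argument that opens the proof of Theorem
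\ref{count}. On the Hoeffding components that involve at least two cells, $T$
therefore has norm at most $\theta$.

\emph{Uniqueness.} Let $x$ be any solution in the simplex. Under $x$, the law of
cell $l+1$ is a function of the law of cell $l$. These functions preserve the
stochastic order, except for the last one, which reverses it. So $\Pr_x(z_0=1)$ is a
fixed point of a non-increasing map of $[0,1]$, and it must be $1/2$. Hence cell $l$
has law $\pi_l$ under both $x$ and $y=\hat\cP x^d$.

Let $c_l$ be the maximal correlation under $x$ between cell $l$ and the family of
all other cells. By Lemma \ref{wit}, the maximal correlation under $y$ between cell
$l+1$ and the other cells is at most $c_l$. Let $f$ be a centered function of cell
$l+1$ and $g$ a function of the other cells, with $\E_xf^2=\E_xg^2=1$. Since
$x=\theta y+(1-\theta)v$ and $\E_v[fg]=0$,
$$
\E_x[fg]=\theta\,\E_y[fg]\le\theta c_l(\E_yg^2)^{1/2}\le\sqrt\theta\,c_l.
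$$
Thus $c_{l+1}\le\sqrt\theta\,c_l$ around the cycle, and every $c_l$ is zero. The
cells are independent, so $x=v$.

\emph{Dimension.} There are $n_0^k$ states, where $n_0=\prod_{l<L}(d^l+1)$. Given
$n$, choose $k$ with $n_0^k\le n<n_0^{k+1}$, and map $\langle n\rangle$ onto the set
of registers. Apply this map to the inputs and take a uniform preimage of the
output. Lift $v$ in the same way. This preserves uniqueness and adds only zero
eigenvalues.
\end{pf}

\subsection{Convergence analysis for extrapolation}

For a solution $\bar x$ of (\ref{pr}) with $v>0$, put
$$
\kappa=1-(1-\theta)\min_i\frac{v_i}{\bar x_i},\qquad\text{so that}\quad
\theta\le\kappa<1.
$$
If $\bar x\le Rv$, then $\kappa\le1-(1-\theta)/R$ in every dimension.

\begin{theorem}\label{conv}
Let $0<\theta<1$ and $v>0$, let the probability vector $\bar x$ solve (\ref{pr}),
and let $\kappa<\sigma<1$. Then $\nu(\sigma)\le C'H(\bar x)\le C'\log n$, where $C'$
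depends only on $m$ and on a lower bound for $\sigma/\kappa-1$.

Suppose also that $1$ is not an eigenvalue of $J$, and let $s\ge\nu(\sigma)$. For
every sufficiently large $p$, Algorithm 1 converges to $\bar x$ from all initial
points in a neighborhood of $\bar x$. Each cycle uses $p+s+1$ tensor--vector
products and multiplies $\delta$ by at most $\sigma^{p+s+1}$.
\end{theorem}
\begin{pf}
We have $\theta\hat\cP\bar x^d=\bar x-(1-\theta)v\le\kappa\bar x$. So
$y=\bar x-(\theta/\kappa)\hat\cP\bar x^d$ is non-negative, with sum
$1-\theta/\kappa$. The entries $(\theta/\kappa)\hat p_{i_1\cdots i_m}+y_{i_1}$ form
a transition probability tensor. It has the stationary vector $\bar x>0$, and its
linearization there is $J/\kappa$. Theorem \ref{count} for this tensor proves the
first claim.

Let $q(z)=\prod(z-\lambda)/(1-\lambda)$, where the product runs over the eigenvalues
of $J$ with $|\lambda|\ge\sigma$, with multiplicity. This is a real polynomial of
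degree at most $s$ with $q(1)=1$. On the range of $q(J)$, the spectral radius of $J$
is less than $\sigma$. So for all large $p$ the spectral norm of $J^pq(J)$ is at
most $\frac12\sigma^{p+s+1}$. Fix such a $p$.

Since $I-J$ is invertible, $\delta$ is comparable to $|x_0-\bar x|$ on a small ball
around $\bar x$ in the simplex. For $j\le p+s$ we have $x_j-\bar x=O(\delta)$ and
$x_{j+1}-x_j=J^j(x_1-x_0)+O(\delta^2)$. For small $\delta$ the coefficients of $q$
are feasible in step 3. The minimum there is thus at most
$\frac12\sigma^{p+s+1}\delta+O(\delta^2)$.

The point $\hat x=\sum_jc_jx_{p+j}$ satisfies $\hat x-\bar x=O(\delta^{3/4})$. So it
lies in the ball, and $\proj(\hat x)=\hat x$. Taylor expansion at $\bar x$ gives
$$
F(\hat x)-\hat x=(J-I)(\hat x-\bar x)+O(\delta^{3/2})
=\sum_jc_j(x_{p+j+1}-x_{p+j})+O(\delta^{3/2}).
$$
For small $\delta$ the new residual is therefore at most $\sigma^{p+s+1}\delta$, and
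the argument repeats.
\end{pf}

\noindent\textbf{Remark 2}. With the coefficients of $q$ held fixed, the cycle
(\ref{cycle}) has derivative $J^pq(J)$ at $\bar x$. So fixed coefficients of depth
$\nu(\sigma)$ also make $\bar x$ attracting. The next theorem shows that logarithmic
depth is needed for this.

\begin{theorem}\label{depth}
Let $1/\sqrt d<\theta<1$. There is $c>0$ such that, for all large $n$, some problem
(\ref{pr}) of dimension $n$ has the following properties. Its solution $\bar x$ is
unique, $\kappa=\theta$, and $1$ is not an eigenvalue of $J$. For every delay
$p\ge1$, every depth $s\le c\log n$ and all fixed coefficients, the derivative of
the cycle (\ref{cycle}) at $\bar x$ has spectral radius greater than $1$.
\end{theorem}
\begin{pf}
Take the problem of Theorem \ref{sharp}. Write its unstable eigenvalues as
$\lambda_j=\varrho\zeta_j$, where $\zeta_j^\Lambda=-1$. Put
$s_0=\lfloor(\Lambda-1)/2\rfloor$ and
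$$
\omega_j=\frac1\Lambda\sum_{|a|\le s_0}\varrho^{-|a|}\zeta_j^{-a}.
$$
These sums are partial sums of a Poisson kernel, which is positive, and they
converge uniformly. So all $\omega_j$ are positive for large $n$. Since
$\sum_j\zeta_j^a=0$ for $0<|a|<\Lambda$, we have $\sum_j\omega_j\lambda_j^i=1$ for
$0\le i\le s_0$.

Let $s\le s_0$ and $q(z)=\sum_ic_iz^i$. Then $\sum_j\omega_jq(\lambda_j)=1$ and
$\sum_j\omega_j=1$, so $|q(\lambda_j)|\ge1$ for some $j$. Hence $J^pq(J)$ has an
eigenvalue of modulus at least $\varrho^p>1$.
\end{pf}

In particular, no choice of the momentum parameter makes this solution stable for
HOPMM-I or HOPMM-II.

\section{Examples}

The following examples are computed exactly.

\medskip\noindent\textbf{Example 1} (the radius $\rho=1$). Let $p_{i_1\cdots i_m}=1$
when $i_1\equiv i_2+1\pmod n$. This tensor is irreducible, $\bar x$ is uniform, and
$F$ is a cyclic shift on the simplex. So $\nu(1)=n-1$. Together with Theorems
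\ref{count} and \ref{sharp}, this proves (\ref{tri}).

\medskip\noindent\textbf{Example 2} (positivity is needed). Let the output be the
largest of the $d$ inputs. Then $F(x)_i=(\sum_{j\le i}x_j)^d-(\sum_{j<i}x_j)^d$. At
the stationary vector $(1,0,\ldots,0)$ we have $J=dI$, so $\nu(d)=n-1$.

\medskip\noindent\textbf{Example 3} (second-order chains). In Theorem \ref{sharp}
take $m=3$ and $L=2$. Then $b=3/2$ and $n_0=6$. We obtain $6^k$ states and $2k$
eigenvalues of modulus $\theta\sqrt{3/2}$. They are unstable for
$\theta>\sqrt{2/3}\approx0.8165$, which includes the values $0.85$, $0.90$, $0.95$
and $0.99$ tested in \cite{YZL}. With $36$ states there are already four distinct
unstable eigenvalues, and one quadratic extrapolation can annihilate only two.

\medskip\noindent\textbf{Example 4} (the constant in Theorem \ref{count}). Use a
register of $L$ Boolean cells, with $R=d^{L-1}\ge8$. For $l\le L-2$, output cell
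$l+1$ is the OR of the $d$ input cells $l$. Output cell $0$ is the AND of the cells
$L-1$ of the first two inputs. Under $F^L$, the probability $y$ that cell $0$ equals
$1$ is mapped to
$$
g(y)=\big(1-(1-y)^R\big)^2.
$$
Since $g(R^{-2})<R^{-2}$ and $g(2R^{-2})\ge4R^{-2}(1-1/R)^2>2R^{-2}$, there is a
fixed point $y\in(R^{-2},2R^{-2})$. Let $\bar x$ make the cells independent, with
cell $l$ equal to $1$ with probability $1-(1-y)^{d^l}\le2/R$. This vector is
positive and stationary, and $H(\bar x)\le CL(\log R)/R$. The number
$$
g'(y)=2\sqrt y\,R(1-y)^{R-1}\ge2(1-2/R)\ge3/2
$$
is an eigenvalue of $J^L$. For $\alpha=\log(3/2)/(L\log d)$ we thus have
$\nu(d^\alpha)\ge1$, and
$$
\nu(d^\alpha)\ge c_d\,\alpha^2(3/2)^{1/\alpha}H(\bar x)
$$
with $c_d>0$ depending only on $d$. So the constant in Theorem \ref{count} must grow
exponentially in $1/\alpha$.

\section{Conclusion}

The assumption that a higher-order Markov chain has few troublesome eigenvectors is
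correct if ``few'' means logarithmically many. At a positive stationary vector, the
entropy controls the number of eigenvalues outside any disk of radius greater than
one, and the order $\log n$ is attained. For multilinear PageRank with
$\bar x_i/v_i$ bounded, this gives local convergence of extrapolation of logarithmic
depth beyond the contractive range.

Theorem \ref{conv} is local and does not bound the delay $p$. Theorem \ref{depth}
does not cover coefficients that vary between cycles, as those of QEHOPM do. It also
remains open whether $(2/\alpha)^{C/\alpha}$ in Theorem \ref{count} can be reduced
to $e^{C/\alpha}$.

\begin{thebibliography}{99}

\bibitem{CRT} S. Cipolla, M. Redivo-Zaglia and F. Tudisco, Extrapolation methods for
fixed-point multilinear PageRank computations, \emph{Numer. Linear Algebra Appl.} 27
(2020), e2280.

\bibitem{ES} B. Efron and C. Stein, The jackknife estimate of variance, \emph{Ann.
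Statist.} 9 (1981), 586--596.

\bibitem{FT} D. Fasino and F. Tudisco, Ergodicity coefficients for higher-order
stochastic processes, \emph{SIAM J. Math. Data Sci.} 2 (2020), 740--769.

\bibitem{GLY} D. F. Gleich, L.-H. Lim and Y. Yu, Multilinear PageRank, \emph{SIAM J.
Matrix Anal. Appl.} 36 (2015), 1507--1541.

\bibitem{Kamvar} S. D. Kamvar, T. H. Haveliwala, C. D. Manning and G. H. Golub,
Extrapolation methods for accelerating PageRank computations, \emph{Proc. 12th
International World Wide Web Conference} (2003), 261--270.

\bibitem{Lewis} D. R. Lewis, Ellipsoids defined by Banach ideal norms,
\emph{Mathematika} 26 (1979), 18--29.

\bibitem{LiNg} W. Li and M. K. Ng, On the limiting probability distribution of a
transition probability tensor, \emph{Linear Multilinear Algebra} 62 (2014),
362--385.

\bibitem{PisierMaurey} G. Pisier, Remarques sur un r\'esultat non publi\'e de
B. Maurey, \emph{S\'eminaire d'Analyse Fonctionnelle} 1980--1981, expos\'e V,
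\'Ecole Polytechnique.

\bibitem{PisierBook} G. Pisier, \emph{The Volume of Convex Bodies and Banach Space
Geometry}, Cambridge University Press, 1989.

\bibitem{Dich} \emph{Pisier's dichotomy}, preprint, arXiv:2612.36542 (2026).

\bibitem{STJ} G. Schechtman and N. Tomczak-Jaegermann, Polylog dimensional subspaces
of $\ell_\infty^N$, arXiv:1812.03678 (2018).

\bibitem{SK} G. M. Shroff and H. B. Keller, Stabilization of unstable procedures:
the recursive projection method, \emph{SIAM J. Numer. Anal.} 30 (1993), 1099--1120.

\bibitem{Tal} M. Talagrand, Transportation cost for Gaussian and other product
measures, \emph{Geom. Funct. Anal.} 6 (1996), 587--600.

\bibitem{TK} A. Toth and C. T. Kelley, Convergence analysis for Anderson
acceleration, \emph{SIAM J. Numer. Anal.} 53 (2015), 805--819.

\bibitem{Wit} H. S. Witsenhausen, On sequences of pairs of dependent random
variables, \emph{SIAM J. Appl. Math.} 28 (1975), 100--113.

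\bibitem{WuChu} S.-J. Wu and M. T. Chu, Markov chains with memory, tensor
formulation, and the dynamics of power iteration, \emph{Appl. Math. Comput.} 303
(2017), 226--239.

\bibitem{YZL} G. Yu, Y. Zhou and L. Lv, Accelerating power methods for higher-order
Markov chains, arXiv:2003.00686 (2020).

\end{thebibliography}
\end{document}
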